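# Asymptotic representations for the rank likelihood ratio: the KPZ equation and the optimal power of rank tests of independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic representations of rank statistics replace ranks by independent uniform variables. We determine what this replacement hides under the Fréchet alternative, where a fraction $\varepsilon$ of $n$ pairs is comonotone and the population Spearman's footrule equals $\varepsilon$. The likelihood ratio of the ranks is exactly a directed polymer partition function. When $n^{3/4}\varepsilon\to\lambda$, it converges to a value of the solution of the stochastic heat equation. The power envelope of rank tests is therefore given by the one-point law of the Kardar–Parisi–Zhang (KPZ) equation. Throughout $n^{-3/4}\ll\varepsilon\ll n^{-2/3}$, the smallest type II error is $\exp\{-(1+o(1))n^3\varepsilon^4/48\}$, and the trade-off between the two error exponents is an explicit cubic curve. Ranks attain the error exponent available with known margins if and only if $\varepsilon\gg n^{-2/3}$.

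## 1 Introduction

Rank measures of association give tests of independence that require no knowledge of the marginal distributions. One of the oldest is Spearman's footrule (Diaconis and Graham, 1977; Genest et al., 2010). Its population value for a copula $C$ is $\varphi_C=1-3\int|u-v|\,dC(u,v)$. For the Fréchet copula

$$C_\varepsilon(u,v)=(1-\varepsilon)uv+\varepsilon\min(u,v),\tag{1.1}$$

this value is $\varepsilon$. Model (1.1) describes two measurements that agree, up to unknown monotone scales, on an unknown fraction of the items and are unrelated on the others. It is the simplest model of partial reproducibility.

The usual route to the power of a rank test is an asymptotic representation, in which population distribution functions take the place of empirical ones. Xia, Guan and Xu (2025) obtain two such representations for the footrule under independence, and name power analysis as a next step. For regular alternatives the same idea settles optimality. The rank log-likelihood ratio is asymptotically linear and normal, and a linear rank test is asymptotically most powerful (Hájek and Šidák, 1967).

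For (1.1) this theory leaves a wide gap. The footrule test needs $\varepsilon$ of order $n^{-1/2}$, whereas order $n^{-1}$ suffices with known margins. Arias-Castro, Huang and Verzelen (2020) studied the version of (1.1) whose second component is a Gaussian copula with correlation near one. They showed that a test built from the absolute rank differences detects $\varepsilon=n^{-b}$ for $b<3/4$, and left open whether any rank test has power for $b>3/4$. To our knowledge, the literature gives neither the optimal power at the threshold nor the optimal error exponents above it.

We obtain both, and find a second threshold.

1. At $\varepsilon\asymp n^{-3/4}$, the rank log-likelihood ratio has a non-normal limit, the narrow wedge solution of the KPZ equation. This gives the exact power envelope.
2. For all $n^{-3/4}\ll\varepsilon\ll n^{-2/3}$, we compute the optimal error exponents with their constants.
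3. The loss in the error exponent caused by ranking disappears exactly when $\varepsilon\gg n^{-2/3}$.

The proofs keep the term that the usual representation discards, namely the difference between the two empirical distribution functions. It becomes the path of a directed polymer whose environment is the observed permutation. We compare that permutation with independent random points and pass to the limit in a chaos expansion. Beyond the critical window, we apply this limit on many short blocks and join the blocks by fractional moments and percolation.

## 2 Asymptotic representations

Table 1 summarizes the results. Throughout, $\varepsilon=\varepsilon_n\in(0,1/2]$ and

$$\Lambda=n^3\varepsilon^4,\qquad \chi(\theta)=\frac{\theta^3-\theta}{48}.$$

**Table 1.** The rank likelihood ratio $L_n$ under independence.

| Range | Representation of $L_n$ | Location |
|---|---|---|
| all $n$ and $\varepsilon$ | sum over lattice paths | Theorem 2.1 |
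| $n^{3/4}\varepsilon\to\lambda$ | continuum polymer $\mathcal Z_\lambda$ | Theorem 2.2 |
| $n^{-3/4}\ll\varepsilon\ll n^{-2/3}$ | $\exp\{-(1+o_P(1))\Lambda/48\}$ | Theorem 2.3(a) |
| $\varepsilon\gg n^{-2/3}$ | $(1-\varepsilon)^{n(1+o_P(1))}$ | Theorem 2.3(b) |

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. with continuous margins $F$ and $G$. Put $U_i=F(X_i)$ and $V_i=G(Y_i)$, and let $R_i,S_i$ be the ranks of $X_i,Y_i$. Points of $\mathbb Z^2$ are called *cells*; the first coordinate is the row and the second is the column. We identify the observed permutation with the set of cells $\mathcal R=\{(R_i,S_i):i\le n\}$. Write $P_\varepsilon$ for its law under $C_\varepsilon$, and $L_n=dP_\varepsilon/dP_0$. The law $P_0$ is uniform.

A *path* runs from $(0,0)$ to $(n,n)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. A diagonal step *uses* the cell at which it ends. Let $N_k(A)$ be the number of paths that use exactly $k$ cells, all in the set $A$.

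**Theorem 2.1 (The exact representation).** *For every $n$ and $\varepsilon$,*

$$L_n=(n!)^2\sum_{k=0}^n\frac{\varepsilon^k(1-\varepsilon)^{n-k}}{(2n-k)!}\,N_k(\mathcal R).\tag{2.1}$$

Recursion on the last step computes all the $N_k(\mathcal R)$, and hence the most powerful rank statistic, in $O(n^3)$ arithmetic operations.

To describe the limit, let $W$ be Gaussian white noise on $[0,1]\times\mathbb R$. Let $B$ be an independent Brownian bridge with covariance $2(s\wedge t-st)$, and let $\varrho_{t_1,\dots,t_d}$ be the density of $(B_{t_1},\dots,B_{t_d})$. Define

$$\mathcal Z_\lambda=1+\sum_{d\ge1}\lambda^d\int_{0<t_1<\dots<t_d<1}\int_{\mathbb R^d}\varrho_{t_1,\dots,t_d}(x_1,\dots,x_d)\prod_{l=1}^dW(dt_l\,dx_l).\tag{2.2}$$

This is the normalized partition function of the continuum directed polymer. Its logarithm is a recentred value of the narrow wedge solution of the KPZ equation. Its law is known (Amir et al., 2011; Borodin and Gorin, 2016). For $\lambda>0$,

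$$\mathcal Z_\lambda\overset d=\sqrt\pi\,\lambda^2e^{-\lambda^4/48}\sum_{k\ge1}e_k\exp(c_\lambda\mathfrak a_k),\qquad c_\lambda=(\lambda^4/4)^{1/3}.\tag{2.3}$$

Here $\mathfrak a_1>\mathfrak a_2>\cdots$ is the Airy point process, and the $e_k$ are i.i.d. standard exponential variables independent of it.

For a continuous compactly supported $f$ on $[0,1]\times\mathbb R$, let $W_n(f)$ be the linear rank statistic

$$n^{-1/4}\sum_{i=1}^n f\Big(\frac{R_i}n,\frac{S_i-R_i}{\sqrt n}\Big)$$

minus its null mean.

**Theorem 2.2 (The first asymptotic representation).** *Let $n^{3/4}\varepsilon\to\lambda\in[0,\infty)$.*

*(a) Under independence, jointly for finitely many $f$,*
$$(L_n,W_n(f))\Rightarrow(\mathcal Z_\lambda,W(f)).$$

*(b) Replace $\min(u,v)$ in (1.1) by any copulas $M_n$ with $n\int(u-v)^2dM_n\to0$. The resulting rank likelihood ratio $L_n'$ satisfies $E_0|L_n'-L_n|\to0$.*

Theorem 2.2 concerns bounded $\Lambda$. The next theorem allows $\Lambda$ to grow as a power of $n$.

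**Theorem 2.3 (The second asymptotic representation).**

*(a) Suppose $n^{3/4}\varepsilon\to\infty$ and $n^{2/3}\varepsilon\to0$. Then*
$$\frac{\log L_n}{\Lambda}\to-\frac1{48}\quad\text{in }P_0\text{-probability},\qquad \frac{\log E_0L_n^\theta}{\Lambda}\to\chi(\theta)\quad(0<\theta<1).$$

*(b) Suppose $n^{2/3}\varepsilon\to\infty$. Then, under $P_0$,*
$$0\le\log L_n-n\log(1-\varepsilon)=O_P(n^{3/5}\varepsilon^{2/5})=o_P(n\varepsilon).$$

**Remark 1.** Likelihood ratios for a hidden path in independent noise are known to be polymer partition functions (Arias-Castro et al., 2008; Kim and Lamacraft, 2024). Pinsky (2006) studied the related unweighted count of increasing subsequences of a random permutation. In (2.1), the hidden path is produced by the act of ranking.

Several of our tools come from polymer theory. Lemma A.3 follows the method of Alberts et al. (2014); see also Caravenna et al. (2017). The closest analogue of the first limit in Theorem 2.3(a) is the high temperature free energy theorem of Nakashima (2019), which concerns a fixed i.i.d. disorder law. Our environment is dependent and consists of rare, very large weights, which is the source of the threshold $n^{-2/3}$. We adapt fractional moment coarse graining (Comets and Vargas, 2006; Lacoin, 2010), percolation lower bounds (Alexander and Yıldırım, 2015), and the Lipschitz surface construction of Dirr et al. (2010).

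## 3 Power studies

We first give the optimal power, and then compare it with the power of footrule statistics.

### 3.1 The optimal power of rank tests

Let $\beta_n(\alpha)$ be the smallest type II error against $C_\varepsilon$ among rank tests of level $\alpha$, randomization allowed. With known margins, the best test rejects whenever some $U_i=V_i$, and otherwise rejects with probability $\alpha$. Its type II error is $\beta_n^{\rm or}(\alpha)=(1-\alpha)(1-\varepsilon)^n$.

**Theorem 3.1 (The power envelope).**

*(a) Fix $\alpha\in(0,1)$ and let $n^{3/4}\varepsilon\to\lambda<\infty$. With $Q_\lambda$ the quantile function of $\mathcal Z_\lambda$,*
$$\beta_n(\alpha)\to\beta(\alpha,\lambda):=\int_0^{1-\alpha}Q_\lambda(u)\,du>0.$$
*The same holds for the alternatives of Theorem 2.2(b). As $\lambda\to\infty$, with $F_{\rm GUE}$ the Tracy–Widom distribution function,*
$$\log\beta(\alpha,\lambda)=-\frac{\lambda^4}{48}+\Big(\frac{\lambda^4}4\Big)^{1/3}\big(F_{\rm GUE}^{-1}(1-\alpha)+o(1)\big).$$

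*(b) Let $n^{-3/4}\ll\varepsilon\ll n^{-2/3}$ and $0\le\theta<1$. If $\limsup\alpha_n<1$ and $\Lambda^{-1}\log\alpha_n\to-\theta^3/24$, then*
$$\frac{\log\beta_n(\alpha_n)}{\Lambda}\to-\frac{(1-\theta)^2(1+2\theta)}{48}.$$
*In particular, $\log\beta_n(\alpha)\sim-n^3\varepsilon^4/48$ at every fixed level.*

*(c) Fix $\alpha\in(0,1)$ and let $n\varepsilon\to\infty$. Then $\log\beta_n(\alpha)\sim\log\beta_n^{\rm or}(\alpha)$ if and only if $n^{2/3}\varepsilon\to\infty$.*

**Remark 2.** A Gaussian copula with correlation $1-n^{-\kappa}$ satisfies the condition of Theorem 2.2(b) when $\kappa>1$. Part (a) therefore gives the exact optimal power on the line $b=3/4$, $\kappa>1$ in the model of Arias-Castro et al. (2020). The case $\lambda=0$ shows that rank tests are powerless for $b>3/4$, $\kappa>1$. For $b>3/4$, $\kappa\le1$, this already follows from their Theorem 1.

### 3.2 The power of footrule statistics

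Let $\varphi_n=1-\frac3{n^2-1}\sum_i|R_i-S_i|$, and let $\Phi$ be the standard normal distribution function.

**Corollary 3.1.** *Let $n^{3/4}\varepsilon\to\lambda<\infty$. Under $C_\varepsilon$, $\sqrt n\,\varphi_n\Rightarrow N(0,2/5)$, as under independence, whereas*
$$W_n(f)\Rightarrow W(f)+\lambda\int_0^1f(t,B_t)\,dt.$$
*For $f\ne0$, the level $\alpha$ test that rejects for large $W_n(f)$ has limiting type II error at least $\frac12\Phi(\Phi^{-1}(1-\alpha)-2\lambda)$.*

The score $f(t,x)=(1-|x|)_+$ corresponds to the capped footrule $\sum_i\min(|R_i-S_i|,\sqrt n)$. Its limiting power exceeds $\alpha$ for every $\lambda>0$ and tends to one as $\lambda\to\infty$. Capping thus improves the detectable order of $\varepsilon$ from $n^{-1/2}$ to $n^{-3/4}$. However, every statistic $W_n(f)$ has error exponent $O(\lambda^2)$, while the path sum (2.1) achieves $\lambda^4/48$.

## 4 Conclusions

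Against sparse agreement, ranks can be exchanged for uniform variables without loss in the error exponent only when many more than $n^{1/3}$ pairs agree. Below that number, the KPZ equation governs the optimal power. We have not identified the error exponent at $\varepsilon\asymp n^{-2/3}$. The Tracy–Widom correction is proved only when $n\to\infty$ precedes $\lambda\to\infty$, and noisy agreement is treated only for $\varepsilon=O(n^{-3/4})$.

## A Appendix

The letter $K$ denotes constants that may change from line to line; subscripts show dependence on parameters. Put $(n)_k=n!/(n-k)!$ and $g_t(x)=(4\pi t)^{-1/2}e^{-x^2/(4t)}$.

**Lemma A.1.** *Identity (2.3) holds. As $\lambda\to\infty$,*
$$\frac{\log\mathcal Z_\lambda+\lambda^4/48}{c_\lambda}\Rightarrow F_{\rm GUE},\qquad \lambda^{-4}\log E\mathcal Z_\lambda^\theta\to\chi(\theta)\quad(0<\theta<1).$$

*Proof.* These are published results in our normalization. By Brownian scaling, $\log\mathcal Z_\lambda$ has the law of the free energy in (1.7)–(1.8) of Amir et al. (2011) at time $T=\lambda^4/2$. Their Corollary 1.3 is the first limit. Theorem 2.1 of Borodin and Gorin (2016) states that, for $u\ge0$,
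$$E\exp\{-ue^{T/24}(2\pi T)^{-1/2}\mathcal Z_\lambda\}=E\prod_k(1+ue^{c_\lambda\mathfrak a_k})^{-1}.$$
This is (2.3).

The second limit is due to Das and Tsai (2021), and also follows from (2.3). For the upper bound, use subadditivity of $x^\theta$ and $E\sum_ke^{c\mathfrak a_k}=e^{c^3/12}/(2\sqrt\pi c^{3/2})$ (Okounkov, 2002). For the lower bound, keep the first summand and use $\log P(\mathfrak a_1>s)\sim-\frac43s^{3/2}$ at $s=(\theta c_\lambda/2)^2$. ∎

For an integer $1\le w\le n/60$, put
$$\mathcal S=\{(i,j)\in\{1,\dots,n\}^2:|i-j|\le w\},\qquad p=\frac1{n-30w}.$$
Let $\mathcal B$ contain each cell of $\mathbb Z^2$ independently with probability $p$. Call $A\subset\mathcal S$ *admissible* if it has at most $24w$ cells, no two in the same row or column.

**Lemma A.2.** *Let $\mathcal R$ be uniform.*

*(a) There is a coupling in which $\mathcal R\cap\mathcal S\subset\mathcal B$ with probability at least $1-e^{-w}$.*

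*(b) For admissible $A$, $P(\mathcal R\cap\mathcal S=A)\ge(np)^{-24w}P(\mathcal B\cap\mathcal S=A)$.*

*Proof.* Condition on the presence of at most $24w$ specified cells of $\mathcal S$ and the absence of some others. We claim that any further cell $(i,j)\in\mathcal S$ is present with probability at most $p$.

Take a permutation that satisfies the conditioning and contains $(i,j)$. Each row and column of $\mathcal S$ has at most $3w$ cells. So at least $n-30w$ cells $(i',j')$ of the permutation are unspecified and satisfy $(i,j'),(i',j)\notin\mathcal S$. Replacing $(i,j),(i',j')$ by $(i,j'),(i',j)$ preserves the conditioning. The new permutation determines both the old one and $(i',j')$. The claim follows by counting.

For (a), reveal the cells of $\mathcal S$ one at a time, using the same uniform variable to decide membership in $\mathcal R$ and in $\mathcal B$. The inclusion holds if $|\mathcal R\cap\mathcal S|\le24w$. With $s=24w$, the probability of failure is at most $\binom ns(3w)^s/(n)_s\le(e/8)^s\le e^{-w}$.

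For (b), we have $P(A\subset\mathcal R)\ge n^{-|A|}$. By the claim, the other cells of $\mathcal S$ are then all absent with conditional probability at least $(1-p)^{|\mathcal S|-|A|}$. ∎

We now define a polymer in the environment $\mathcal B$. Let $\eta_i$ be Bernoulli$(\varepsilon)$, and let $P(\gamma_i=j)=(1-q)q^j$ for $j\ge0$, where $q=(1-\varepsilon)/(2-\varepsilon)$. All these variables are independent. The walk $\zeta$ has increments $\gamma_i+\eta_i-1$, of mean zero and variance $2(1-\varepsilon)$. If $\eta_i=1$, it *uses* the cell $(i,i+\zeta_i)$. Averaging over the walk only, set

$$Z_{s,t}(x,y)=E\Big[\mathbf 1\{\zeta_t=y\}\prod_{s<i\le t,\ \eta_i=1}\frac{\mathbf 1\{(i,i+\zeta_i)\in\mathcal B\}}p\ \Big|\ \zeta_s=x\Big].$$

Define $Z^*_{s,t}(x,y)$ in the same way with the terminal condition $\zeta_t+\gamma_{t+1}=y$, and put $Z^*=Z^*_{0,n}(0,0)$. These kernels compose as matrices over consecutive time intervals. They are independent over disjoint intervals, and their laws are translation invariant. Their means are the transition probabilities of the walk.

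We use three standard facts about the walk started at $0$:

$$\sup_xP(\zeta_t=x\mid\eta)\le K(t+1)^{-1/2},\tag{A.1}$$
$$\sup_x\big|\sqrt t\,P(\zeta_t=x)-g_1(x/\sqrt t)\big|\to0\quad(t\to\infty,\ \varepsilon\to0),\tag{A.2}$$
$$P(\zeta_{Tr^2}=x)\le K_Tr^{-1}e^{-|x|/r}\quad(T,r\in\mathbb N,\ r\text{ large}).\tag{A.3}$$

The first is the concentration bound for a sum of geometric variables. The second is the local limit theorem, which remains true when a fixed number of the $\eta_i$ are set to one. For the third, one half of the walk must travel at least $|x|/2$. Apply the exponential Markov inequality to that half and (A.1) to the other.

**Lemma A.3.** *Suppose $t\to\infty$, $\varepsilon\to0$, $p\to0$, $pt^{3/2}\to\infty$, $\varepsilon^2\sqrt t/p\to\lambda^2$ and $y/\sqrt t\to x$. Then*
$$\sqrt t\,Z_{0,t}(0,y)\Rightarrow g_1(x)\mathcal Z_\lambda,$$
*and likewise for $Z^*_{0,t}$. Let $\omega_{i,z}$ be the standardized indicator of $(i,i+z)\in\mathcal B$. For $x=0$, the convergence is joint with $t^{-3/4}\sum_{i,z}f(i/t,z/\sqrt t)\omega_{i,z}\Rightarrow W(f)$.*

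*Proof.* Put $\sigma=\varepsilon\sqrt{(1-p)/p}$. The weight at time $i$ equals $1+\eta_i\sigma\varepsilon^{-1}\omega_{i,\zeta_i}$. Expanding the product gives
$$\sqrt t\,Z_{0,t}(0,y)=\sum_{d\ge0}(\sigma t^{1/4})^d\sum_{i_1<\dots<i_d}\ \sum_{z_1,\dots,z_d}h_{t,d}(\mathbf i,\mathbf z)\prod_{l=1}^dt^{-3/4}\omega_{i_l,z_l},$$
where $\sigma t^{1/4}\to\lambda$ and
$$h_{t,d}=t^{(d+1)/2}P(\zeta_{i_1}=z_1,\dots,\zeta_{i_d}=z_d,\ \zeta_t=y\mid\eta_{i_1}=\dots=\eta_{i_d}=1).$$
Regard $h_{t,d}$ as a step function of the times $t_l\in((i_l-1)/t,i_l/t]$ and the positions $z_l/\sqrt t$, equal to zero when two indices $i_l$ coincide. Let $s_0,\dots,s_d$ be the spacings of $0<t_1<\dots<t_d<1$.

By (A.1), $h_{t,d}\le K^{d+1}\prod_ls_l^{-1/2}$, and its spatial integral is at most $K$. Fix the times. By (A.2), $h_{t,d}$ converges pointwise to the corresponding product of $d+1$ kernels $g$, and its spatial integral converges to $g_1(x)$. Scheffé's lemma and boundedness give $L^2$ convergence in the spatial variables. Moreover,

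$$\int_{0<t_1<\dots<t_d<1}\prod_{l=0}^ds_l^{-1/2}\,d\mathbf t=\frac{\pi^{(d+1)/2}}{\Gamma((d+1)/2)}.\tag{A.4}$$

Dominated convergence now gives $L^2$ convergence in all variables. The terms of the expansion are orthogonal, so (A.4) also shows that its tail in $d$ is uniformly small in $L^2$.

For fixed $d$, approximate the limiting kernel in $L^2$ by a linear combination of indicators of products of rectangles with disjoint time intervals. Both the discrete sum and the Wiener integral are isometries, so it suffices to treat these indicators. For them, the discrete sum is a product of sums of $t^{-3/4}\omega$ over rectangles. These are centred binomial counts whose means tend to infinity, because $pt^{3/2}\to\infty$. They converge jointly to the white noise of the rectangles.

The limit is therefore $g_1(x)$ times the series (2.2) for a bridge ending at $x$. The shear $(s,z)\mapsto(s,z-sx)$ preserves the law of $W$, so this series has the law of $\mathcal Z_\lambda$. The same approximation gives the joint convergence. For $Z^*_{0,t}$ only the last transition changes, and it satisfies the same estimates. ∎

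**Proof of Theorem 2.1.** Mark each observation independently with probability $\varepsilon$. For marked observations let $V_i=U_i$; for the others let $V_i$ be independent of $U_i$.

Given $k$ marks, there are $2n-k$ i.i.d. values. Of these, $n-k$ occur only as a $U$, $n-k$ occur only as a $V$, and $k$ are shared. Read them in increasing order and record the three types as $(1,0)$, $(0,1)$ and $(1,1)$. The resulting path is uniform among the $(2n-k)!/(k!\,(n-k)!^2)$ paths with $k$ diagonal steps. The cells it uses form the set $\mathcal M$ of marked rank pairs.

Given the path, the unmarked $U$ values and $V$ values are paired uniformly. So $\mathcal R$ is uniform among the $(n-k)!$ permutations containing $\mathcal M$. Multiply these probabilities by $\binom nk\varepsilon^k(1-\varepsilon)^{n-k}$, sum over paths and over $k$, and divide by $1/n!$. This gives (2.1). ∎

The last step of this proof also gives

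$$L_n=E_{\mathcal M}\big[(n)_{|\mathcal M|}\mathbf 1\{\mathcal M\subset\mathcal R\}\big],\tag{A.5}$$

where $\mathcal M$ is averaged over its law under the alternative and $\mathcal R$ is held fixed. Formula (A.5) holds whatever the copula of the marked observations.

Let $k_0=\lceil n^{1/3}\rceil$. For a set $A$ of cells, let $Z^\circ(A)$ be $Z^*$ computed with $A$ in place of $\mathcal B$, keeping only trajectories that use at most $k_0$ cells, all in $\mathcal S$.

**Lemma A.4.** *Let $\varepsilon=o(n^{-2/3})$ and $w=o(n^{2/3})$. In the coupling of Lemma A.2,*
$$(1-o(1))\sqrt{4\pi n}\,Z^\circ(\mathcal R)\le L_n\le(1+o(1))\sqrt{4\pi n}\,Z^*+\Delta_n.$$
*The $o(1)$ terms are deterministic, $\Delta_n\ge0$, and for large $n$,*
$$E\Delta_n\le e^{-k_0}+4e^{-w^2/(2n)}+n^{k_0}e^{-w}.$$

*Proof.* For $i=1,\dots,n$, take $\gamma_i$ steps $(0,1)$ followed by the step $(1,\eta_i)$. Finish with $\gamma_{n+1}$ steps $(0,1)$. This is a bijection between the trajectories in $Z^*$ and paths, and it preserves the cells used.

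A path using $k$ available cells has weight $p^{-k}(1-q)^{n+1}q^{n-k}\varepsilon^k(1-\varepsilon)^{n-k}$ in $Z^*$. The ratio of its weight in (2.1) to this weight is
$$\binom{2n}n^{-1}\frac{(2n)_k\,(pq)^k}{(1-q)\{q(1-q)\}^n}=\sqrt{4\pi n}\,\exp\Big\{o(1)+O\Big(n\varepsilon^2+\frac{k^2}n+k\varepsilon+\frac{kw}n\Big)\Big\}.$$
The exponent tends to zero uniformly for $k\le k_0$.

Let $L^\circ$ be the part of (A.5) with $|\mathcal M|\le k_0$ and $\mathcal M\subset\mathcal S$. Then $L^\circ=(1+o(1))\sqrt{4\pi n}\,Z^\circ(\mathcal R)$, which gives the lower bound. When the coupling succeeds, $Z^\circ(\mathcal R)\le Z^*$. When it fails, use $L^\circ\le n^{k_0}$.

Finally, $E_0(L_n-L^\circ)\le P(|\mathcal M|>k_0)+P(\mathcal M\not\subset\mathcal S)$. The first term is at most $(en\varepsilon/k_0)^{k_0}\le e^{-k_0}$. If a marked cell lies outside $\mathcal S$, one of the two uniform empirical distribution functions deviates from the identity by more than $w/(2n)$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), this has probability at most $4e^{-w^2/(2n)}$. ∎

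**Proof of Theorem 2.2.** Take $w=\lceil n^{5/8}\rceil$.

(a) Put $Y=\sqrt{4\pi n}\,Z^*$. We have $EY\to1=EL_n$ by (A.2), and $E(L_n-Y)_+\to0$ by Lemma A.4. Hence
$$E|L_n-Y|=2E(L_n-Y)_++E(Y-L_n)\to0.\tag{A.6}$$
Lemma A.3 with $t=n$ gives $Y\Rightarrow\mathcal Z_\lambda$.

Each cell of $\mathcal S$ lies in exactly one of $\mathcal R$ and $\mathcal B$ with probability at most $p-1/n+2e^{-w}=O(w/n^2)$. The support of $f$ covers $O(n^{3/2})$ cells, of which only $O(n)$ lie outside $\mathcal S$. So replacing $\mathcal R$ by $\mathcal B$ in $W_n(f)$, and recentring, costs $O(n^{-1/8})$ in $L^1$. The joint convergence now follows from Lemma A.3.

(b) Couple the two alternatives with the same marks, the same $U_i$ and the same unmarked $V_i$. In the second model, marked observations are $(U_i,V_i')\sim M_n$, and their cells form $\mathcal M'$. The probability that some marked observation has $|U_i-V_i'|>w/(2n)$ is at most $n\varepsilon(2n/w)^2\,o(1/n)\to0$. Thus $P(\mathcal M'\subset\mathcal S)\to1$.

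Define
$$\widetilde L=E_{\mathcal M}\big[p^{-|\mathcal M|}\mathbf 1\{\mathcal M\subset\mathcal B,\ |\mathcal M|\le k_0\}\big],$$
and define $\widetilde L'$ from $\mathcal M'$ in the same way. By (A.5) and the truncation in Lemma A.4, $L_n\le(np)^{k_0}\widetilde L+o_{L^1}(1)$. Since $(np)^{k_0}\to1$ and $E\widetilde L\le1$, the argument of (A.6) gives $E|L_n-\widetilde L|\to0$. Likewise $E|L_n'-\widetilde L'|\to0$.

Expanding in the independent indicators of $\mathcal B$,
$$E(\widetilde L-\widetilde L')^2\le\sum_{d=1}^{k_0}n^d\sum_{|A|=d}\big\{P(A\subset\mathcal M,|\mathcal M|\le k_0)-P(A\subset\mathcal M',|\mathcal M'|\le k_0)\big\}^2.$$
Condition on observations $1,\dots,d$ being marked. Let $\mu,\mu'$ be the laws of $(S_1,\dots,S_d)$ in the two models, given the marks, all the $U_i$, and the marked $V_i'$. The vector $(R_1,\dots,R_d)$ is determined by these variables and is uniform over $(n)_d$ values. For $A=\{(i_l,j_l):l\le d\}$, the first probability above is therefore
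$$\varepsilon^dE\big[\mu(\mathbf j)\mathbf 1\{|\mathcal M|\le k_0\}\mid(R_1,\dots,R_d)=\mathbf i\big].$$
By Jensen's inequality, the $d$th term of the sum is at most
$$(n\varepsilon^2)^d\binom nd E\big[\|\mu-\mu'\|_1(\|\mu\|_\infty+\|\mu'\|_\infty);\ |\mathcal M|\le k_0\big].\tag{A.7}$$

Up to a shift of at most $k_0$ in each coordinate, $\mu$ is the law of the cumulative counts of a multinomial vector. It has $N\ge n/2$ trials, and its cell probabilities $s_0,\dots,s_d$ are the spacings of $U_1,\dots,U_d$. Writing the multinomial vector as independent Poisson variables conditioned on their sum gives $\|\mu\|_\infty\le K^dn^{-d/2}\prod_ls_l^{-1/2}$. The same bound holds for $\mu'$ with the spacings of the uniform variables $V_1',\dots,V_d'$. By (A.4), (A.7) is at most $(K\varepsilon^2n^{3/2})^d/\Gamma((d+1)/2)$, which is summable uniformly in $n$.

For fixed $d$, the shifts are $o(\sqrt n)$ and $V_l'-U_l=o_P(n^{-1/2})$. The multinomial local limit theorem then gives $\|\mu-\mu'\|_1\to0$ in probability. The variable $\prod_ls_l^{-1/2}$ has a fixed integrable law, so (A.7) tends to zero. Hence $E(\widetilde L-\widetilde L')^2\to0$. ∎

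**Proof of Theorem 2.3(a).** Put $r=\lfloor1/(n\varepsilon^2)\rfloor$. Then
$$n/r^2\sim\Lambda\to\infty,\qquad\Lambda=o(k_0),\qquad r^3/n\to\infty.$$
For any choice of $w=o(n^{2/3})$, Lemma A.3 gives

$$rZ_{0,t}(0,y)\Rightarrow g_T(x)\,\mathcal Z_{T^{1/4}}\qquad\text{if }t/r^2\to T>0,\ y/r\to x,\tag{A.8}$$

and the same for $Z^*_{0,t}$. The means are bounded, so moments of order $\theta\in(0,1)$ converge as well. In each step below, $T$ is a large integer, and $n\to\infty$ precedes $T\to\infty$.

*Step 1: upper bounds.* Choose $w$ with $w^2/n\sim(\Lambda k_0)^{1/2}$. Then $w=o(n^{2/3})$ and $\Lambda^{-1}\log E\Delta_n\to-\infty$. Also $\sqrt n/r=e^{o(\Lambda)}$. By Lemma A.4, it suffices to bound $E(rZ^*)^\theta$.

Put $I_z=zr+\{0,\dots,r-1\}$ and
$$Y_z=\frac1r\sum_{x\in I_0,\,y\in I_z}Z_{r^2,(T+1)r^2}(x,y).$$
Let $\nu$ be the probability on $I_0\times I_z$ proportional to these summands. Then
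$$rZ_{0,(T+2)r^2}(0,zr)\ge Y_z\sum_{x,y}\nu(x,y)\,[rZ_{0,r^2}(0,x)]\,[rZ_{(T+1)r^2,(T+2)r^2}(y,zr)].$$
The two brackets are independent of each other and of $(Y_z,\nu)$. By (A.8), their $\theta$th moments are bounded below by a positive constant depending only on $\theta$. Concavity of $x^\theta$ and (A.8) give
$$\limsup_nEY_z^\theta\le K_\theta\,g_{T+2}(z)^\theta\,E\mathcal Z^\theta_{(T+2)^{1/4}}.$$
By (A.3), $EY_z^\theta\le(EY_z)^\theta\le K_Te^{-\theta|z|}$. We may therefore sum over $z$:

$$\limsup_n\sum_zEY_z^\theta\le K_\theta\sqrt T\,E\mathcal Z^\theta_{(T+2)^{1/4}}.\tag{A.9}$$

Divide the $n$ rows into $m=\lfloor(n-r^2)/((T+1)r^2)\rfloor$ layers of length $Tr^2$, each preceded by a buffer of length $r^2$, and a final buffer of length at least $r^2$. By Jensen's inequality, averaging $Z^*$ over the environment in the buffers can only increase its $\theta$th moment. After averaging, a buffer entry from $I_z$ to $I_{z'}$ is at most $Kr^{-1}e^{-|z-z'|}$, and an entry of the final buffer is at most $K/r$.

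Now sum over the intervals $I_z$ in which the walk enters and leaves each layer. Subadditivity of $x^\theta$, independence of the layers and translation invariance yield
$$E(rZ^*)^\theta\le K\Big(K_\theta\sum_zEY_z^\theta\Big)^m.$$
Since $m\sim\Lambda/(T+1)$, (A.9) and Lemma A.1 give $\limsup\Lambda^{-1}\log E_0L_n^\theta\le\chi(\theta)$. Markov's inequality, with $\theta\downarrow0$, then gives $\log L_n\le(-1/48+o_P(1))\Lambda$.

*Step 2: confined blocks.* For the lower bounds take $w=\lceil\Lambda^{1/3}r\rceil=o(\sqrt n)$, so that $(np)^{-24w}\to1$. Fix $a\in(0,1/20)$ and put
$$D=\lceil aT\rceil,\quad J_z=zDr+\{0,\dots,r-1\},\quad m=\lfloor n/(Tr^2)\rfloor,\quad t_k=\lfloor kn/m\rfloor.$$
Block $k$ consists of the rows $t_{k-1}<i\le t_k$. Let $Z_k=Z_{t_{k-1},t_k}$ for $k<m$, and $Z_m=Z^*_{t_{m-1},n}$. Let $\widehat Z_k(x,y)$ be the part of $Z_k(x,y)$ coming from trajectories that stay within $Tr$ of $x$.

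Take $x\in J_z$ and $y\in J_{z'}$ with $|z-z'|\le1$. A discarded trajectory is more than $Tr/2$ from $x$ at some time in the first half of the block, or more than $Tr/2$ from its endpoint at some time in the second half. Apply Donsker's theorem to that half and (A.1) to the other. This gives
$$\limsup_nE\,r(Z_k-\widehat Z_k)(x,y)\le Ke^{-T/8}.$$
Combine this with (A.8), Lemma A.1 and $g_T(D+1)=e^{-a^2T/4+o(T)}$. We obtain numbers $\delta_T\to0$ such that, for large $T$ and then large $n$,

$$P\big(r\widehat Z_k(x,y)<e^{-(1/48+a)T}\big)\le\delta_T,\tag{A.10}$$
$$E\big(r\widehat Z_k(x,y)\big)^\theta\ge2e^{(\chi(\theta)-a)T}\qquad\text{if }x,y\in J_0.\tag{A.11}$$

For (A.11) we used subadditivity of $x^\theta$ and $-\theta/8<\chi(\theta)$. Both bounds are uniform in $k,x,y$, since (A.8) applies along every sequence for which $(y-x)/r$ converges.

Let $\widehat Z$ be the part of $Z^*$ coming from trajectories with $\max_{i\le n}|\zeta_i|\le w$. Trajectories using more than $k_0$ cells contribute at most $e^{-k_0}$ to the mean, so

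$$E\big(\widehat Z-Z^\circ(\mathcal B)\big)_+\le e^{-k_0}.\tag{A.12}$$

As $\Lambda+\log n=o(k_0)$, this error is negligible in the next two steps. By Lemmas A.2(b) and A.4, it remains to bound $r\widehat Z$ from below on the event that $\mathcal B\cap\mathcal S$ is admissible.

*Step 3: the lower bound for moments.* Let $\mathcal E_k$ be the event that the cells of $\mathcal B\cap\mathcal S$ in block $k$ satisfy three conditions:

- no two share a row or column;
- none lies in the last $2w$ rows of the block;
- there are at most $24w/m$ of them.

The first two conditions fail with probability $O(w^2/n)$. The number of cells is binomial with mean at most $(3+o(1))w/m$, and $w/m\to\infty$. Thus $P(\mathcal E_k)\to1$ uniformly in $k$. Two cells of $\mathcal S$ in one column are at most $2w$ rows apart, so $\mathcal E=\bigcap_k\mathcal E_k$ implies admissibility.

With $x_0=x_m=0$,
$$r\widehat Z\ge\frac1{r^{m-1}}\sum_{x_1,\dots,x_{m-1}\in J_0}\ \prod_{k=1}^mr\widehat Z_k(x_{k-1},x_k).$$
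By Hölder's inequality, restricting the expectation in (A.11) to $\mathcal E_k$ changes it by $o(1)$. Concavity and independence of the blocks give
$$E[(r\widehat Z)^\theta;\mathcal E]\ge e^{(\chi(\theta)-a)Tm}.$$
Since $Tm\sim\Lambda$ and $a$ is arbitrary, $\liminf\Lambda^{-1}\log E_0L_n^\theta\ge\chi(\theta)$.

*Step 4: the lower bound in probability.* Call a pair $(x,y)$ *open* in block $k$ if $r\widehat Z_k(x,y)\ge e^{-(1/48+a)T}$. Call a site $(k,z)$, with $1\le k\le m$ and $z\ge0$, *good* if at least 99% of the pairs in $J_z\times J_{z'}$ are open for each $z'\in\{z-1,z,z+1\}$. By (A.10), a site is bad with probability at most $300\delta_T$.

Two sites depend on disjoint sets of cells if their blocks differ or their heights $z$ differ by at least $j_a=\lceil3/a\rceil$. Hence any $j$ given sites are all bad with probability at most $\delta^j$, where $\delta=(300\delta_T)^{1/j_a}$. The number $j_a$ does not depend on $T$, so $\delta\to0$ as $T\to\infty$.

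Consider routes through the sites that start anywhere at height $0$. A route may step by $(0,1)$ from a bad site, and by $(\pm1,-1)$ from any site. Let $H(k)$ be the greatest height reachable in block $k$. A self-avoiding route to $(k,j)$ with $d$ downward steps leaves $j+d$ distinct bad sites upward. For $\delta\le1/18$,
$$P(H(k)\ge h)\le\sum_{j\ge h}\sum_{d\ge0}3^{j+2d}\delta^{j+d}\le4(3\delta)^h.$$
So $H$ is finite. By maximality, every site $(k,H(k))$ is good and $|H(k+1)-H(k)|\le1$.

With probability at least $1-24\delta-30\delta_T-o(1)$, all of the following hold:

- $H(1)=H(m)=0$ and $\max_kH(k)\le m^{1/4}$;
- in block $1$, the pair $(0,y)$ is open for at least 90% of the $y$ in each of $J_0$ and $J_1$;
- in block $m$, the pair $(x,0)$ is open for at least 90% of the $x\in J_0$;
- $\mathcal B\cap\mathcal S$ is admissible.

For the last item, the expected number of pairs of cells sharing a row or column is $O(w^2/n)$, and the number of cells is binomial with mean at most $(3+o(1))w$.

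On this event, let $A_{m-1}$ be the set of $x$ in the third item. For $1\le k\le m-2$, let $A_k$ consist of those $x\in J_{H(k+1)}$ that form an open pair in block $k+1$ with at least 90% of $J_{H(k+2)}$. Every $A_k$ has at least $0.9r$ elements.

Starting from $x_0=0$, there are thus at least $0.8r$ choices of each successive $x_k\in A_k$ that keep the pair $(x_{k-1},x_k)$ open. The corresponding trajectories satisfy $|\zeta_i|\le(m^{1/4}D+T+1)r\le w$. Therefore
$$r\widehat Z\ge\big(0.8\,e^{-(1/48+a)T}\big)^m.$$
Using (A.12) and letting $T\to\infty$, we get $P_0\{\log L_n\ge-(1/48+2a)\Lambda\}\to1$. Since $a$ is arbitrary, part (a) follows. ∎

**Proof of Theorem 2.3(b).** The term $k=0$ of (2.1) gives $L_n\ge(1-\varepsilon)^n$.

For the upper bound, group the paths by the increasing chain of $k$ cells they use. Let $a_l$ and $b_l$, $0\le l\le k$, count the steps $(1,0)$ and $(0,1)$ in the $k+1$ stretches separated by the diagonal steps. These numbers determine the chain. Put $v(a,b)=\binom{a+b}a2^{-a-b}$. From $\binom{2n}n\ge4^n/(2\sqrt n)$ and $\varepsilon\le1/2$,
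$$\frac{L_n}{(1-\varepsilon)^n}\le2\sqrt n\sum_k(n\varepsilon)^k\sum_{k\text{-chains in }\mathcal R}\ \prod_{l=0}^kv(a_l,b_l).$$
The Cauchy–Schwarz inequality with weight $1+(a-b)^2/(t+1)$ gives $\sum_{a+b=t}v(a,b)^{1/2}\le K(t+1)^{1/4}$. So for $0<\tau\le1$,
$$\Psi:=\sum_{a,b\ge0}v(a,b)^{1/2}e^{-\tau(a+b)}\le K\tau^{-5/4}.$$
A given chain lies in $\mathcal R$ with probability $1/(n)_k\le(e/n)^k$, and $\sum_l(a_l+b_l)\le2n$. By subadditivity of the square root,
$$E_0\Big(\frac{L_n}{(1-\varepsilon)^n}\Big)^{1/2}\le2n^{1/4}e^{2\tau n}\,\Psi\sum_{k\ge0}\big(e\sqrt{\varepsilon/n}\,\Psi\big)^k.$$
Take $\tau$ to be a large constant multiple of $(\varepsilon/n)^{2/5}$, so that the ratio of this series is at most $1/2$. The right side is then $\exp\{O(n^{3/5}\varepsilon^{2/5})\}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.1.** (a) By the Neyman–Pearson lemma, $\beta_n(\alpha)$ is the integral over $(0,1-\alpha)$ of the null quantile function of $L_n$. These quantiles are at most $1/\alpha$, so Theorem 2.2 and bounded convergence give the limit. It is positive by (2.3). For small $\delta>0$,
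$$\delta Q_\lambda(1-\alpha-\delta)\le\beta(\alpha,\lambda)\le Q_\lambda(1-\alpha).$$
Lemma A.1 now gives the expansion.

(b) For $0<s<1$, put
$$A_1(s)=s\chi'(s)-\chi(s)=\frac{s^3}{24},\qquad A_2(s)=A_1(s)-\chi'(s)=\frac{(1-s)^2(1+2s)}{48}.$$
Consider the test that rejects when $\log L_n>\Lambda\chi'(s)$. By Markov's inequality and Theorem 2.3(a), its two errors are at most $e^{-(A_1(s)+o(1))\Lambda}$ and $e^{-(A_2(s)+o(1))\Lambda}$. Letting $s\downarrow\theta$ gives the upper bound on $\beta_n(\alpha_n)$.

For the lower bound, let $\psi$ be any test of level $\alpha_n$. If $\theta=0$, the first limit in Theorem 2.3(a) gives
$$E_0[(1-\psi)L_n]\ge(1-\alpha_n-o(1))\,e^{-(1/48+o(1))\Lambda}.$$
If $\theta>0$, take $0<s<\theta$ and let $P^{(s)}$ have density $L_n^s/E_0L_n^s$ with respect to $P_0$. Markov's inequality at exponents near $s$ shows that $\Lambda^{-1}\log L_n\to\chi'(s)$ in $P^{(s)}$-probability. So, on an event of $P^{(s)}$-probability tending to one,
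$$\frac{dP^{(s)}}{dP_0}=e^{(A_1(s)+o(1))\Lambda},\qquad\frac{dP_\varepsilon}{dP^{(s)}}=e^{-(A_2(s)+o(1))\Lambda}.$$
Since $A_1(s)<A_1(\theta)$, the first relation implies $E^{(s)}\psi\to0$. The second then shows that the type II error is at least $e^{-(A_2(s)+o(1))\Lambda}$. Let $s\uparrow\theta$.

(c) Always $\beta_n\ge\beta_n^{\rm or}$. Suppose $n^{2/3}\varepsilon\to\infty$, and reject when $L_n>(1-\varepsilon)^{(1-\delta)n}$. By Theorem 2.3(b) this test has level tending to zero, and its type II error is at most $(1-\varepsilon)^{(1-\delta)n}$. This proves sufficiency.

Otherwise, pass to a subsequence on which $n^{2/3}\varepsilon\to c<\infty$. If $c=0$, parts (a) and (b), applied along further subsequences, give $\log\beta_n=O(1+\Lambda)=o(n\varepsilon)$.

Suppose $c>0$, and put $b_n(\varepsilon)=\beta_n(\alpha)/(1-\varepsilon)^n$. By (2.1), $L_n/(1-\varepsilon)^n$ is nondecreasing in $\varepsilon$, and hence so is $b_n$. Equality of the exponents would mean $\log b_n(\varepsilon)=o(n^{1/3})$. Take $\varepsilon'=\delta_nn^{-2/3}$ with $\delta_n\to0$ sufficiently slowly. Part (b) gives $\log b_n(\varepsilon')\sim\delta_nn^{1/3}$, which eventually exceeds $\log b_n(\varepsilon)$ although $\varepsilon'<\varepsilon$. This contradicts monotonicity. ∎

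**Proof of Corollary 3.1.** Changing one $V_i$ changes $\sum_i|R_i-S_i|$ by at most $2n$. Resampling the marked $V_i$ produces a null sample and changes $\varphi_n$ by $O_P(\varepsilon)=o_P(n^{-1/2})$. The first claim follows from the null limit $N(0,2/5)$ (Diaconis and Graham, 1977; Xia et al., 2025).

The $L_n$ are uniformly integrable, because they are nonnegative and $E_0L_n=1=E\mathcal Z_\lambda$. By Theorem 2.2 and the chaos expansion of $e^{\mathrm iW(f)}$,
$$E_\varepsilon e^{\mathrm iW_n(f)}\to E\big[\mathcal Z_\lambda e^{\mathrm iW(f)}\big]=e^{-\|f\|_2^2/2}\,E\exp\Big\{\mathrm i\lambda\int_0^1f(t,B_t)\,dt\Big\}.$$
Applied to all multiples of $f$, this proves the second claim.

Finally, let $\|f\|_2=1$ and $\xi=\int_0^1f(t,B_t)\,dt$. The limiting type II error is $E\Phi(\Phi^{-1}(1-\alpha)-\lambda\xi)$. By the Cauchy–Schwarz inequality,
$$E|\xi|\le\Big(\iint\varrho_t(x)^2\,dx\,dt\Big)^{1/2}=(\pi/8)^{1/4}<1.$$
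Thus $P(\xi\le2)\ge1/2$, and the bound follows. ∎
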